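# Cheapest Departure from Straight Line Motion for Rotational Calibration of (Global-pose aided) VIO under Bounded Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A straight line is the shortest way to travel, but translating along it leaves the rotation between IMU and camera unobservable. An arbitrarily small deviation can restore observability, so a rank test cannot say how much deviation is needed. This paper determines the least motion that guarantees a prescribed calibration accuracy, assuming bounded inertial and global-pose errors and ideal metric vision. For global-pose aided VIO under slow pure translation, we give in closed form a shortest calibrating path between any two points. For pure VIO, we give the least total variation of the IMU signals over all 6DoF motions. The lower bounds also hold for noisy and monocular cameras. Both results follow from one geometric theorem: every shortest space curve with given endpoints that fits in no circular cylinder of diameter below $w$ is planar, and its length is explicit. With free endpoints the length is about $2.2783w$, which solves Bellman's lost-in-a-forest problem for the infinite circular cylinder. For pure VIO under pure translation with Gaussian accelerometer noise, we also find the minimum-jerk deviation from a cruise. It is again planar.

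## I. Introduction

Visual-inertial odometry (VIO) needs the rotation between its IMU and its camera, and many systems estimate this rotation online. Whether they can succeed depends on the motion. Sufficient excitation conditions are given in [2], [3], and degenerate motions are studied in [4].

Song, Richard and Olivares-Mendez [1] proved that pure translation along a straight line leaves at least one degree of freedom (DoF) of this rotation unobservable, even when the global pose is measured. They also point out that most platforms prefer straight lines for reasons of efficiency. A platform that needs calibration must therefore give up some efficiency. Observability alone does not say how much, because a bend of one millimeter is enough for perfect sensors and useless for real ones. This leads to the question of the present paper:

***What is the cheapest departure from straight line motion that determines the rotational extrinsic parameter to a prescribed accuracy?***

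The closest work in robotics is observability-aware trajectory optimization, in which a Gramian or an information matrix is optimized numerically over a family of splines [5]–[7]. These methods handle richer models than ours, but they do not prove that no cheaper motion exists. For multi-IMU calibration, [8] constructs harmonic motions with equal energy on all axes, with the aim of optimizing a condition number. Sets of indistinguishable visual-inertial trajectories under bounded bias drift are studied in [9]. We know of no earlier exact minimum for the cost of rotational calibration.

Table I lists our results. In each setting an optimal maneuver lies in a plane. In the last two settings, any use of the third dimension strictly increases the cost.

**TABLE I.** Minimum cost of rotational calibration with ideal metric vision. The function $\Lambda$ is given in (3), and the other symbols are defined in the theorems.

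| Configuration | Motions compared | Errors | Cost | Minimum |
|---|---|---|---|---|
| Pure VIO (Theorem 2) | 6DoF motions with equal initial and final angular velocity | bounded | total variation of IMU signals | $\Lambda(D,\,2/\sin\frac\theta2)$ |
| Pure VIO (Theorem 3) | pure translations that leave and rejoin a cruise | Gaussian | integrated squared jerk | $\approx213.6\,\sigma^2J_{\min}/T^2$ |
| Global-pose aided VIO (Theorem 4) | slow pure translations between two points | bounded | path length | $\Lambda(D,w_p)$ |

With bounded errors, the accuracy turns out to depend on the thinnest circular cylinder that contains a certain curve. This links calibration to Bellman's lost-in-a-forest problem [10]. For a planar strip, that problem was solved by Zalgaller [11], with other treatments in [12]–[14]. In space, Wienholtz introduced a projection argument for closed curves. Ghomi [15] presents this argument and uses it to bound the length of curves that fit in no thin slab.

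We apply the argument of Wienholtz and Ghomi to the cylinder, and combine it with a subadditivity property that makes it exact for every distance between the endpoints. We claim no novelty for the planar bound or for closed curves. The new geometric result is the exact solution in space for open curves (Theorem 1).

## II. Notation

We use the state of [1] on a time interval $[0,T]$. A *configuration* consists of the IMU attitude $R={}^G_IR$ (of class $C^1$), the IMU position $p={}^Gp_I$ (of class $C^2$), constant biases $b_g,b_a$, the constant rotational extrinsic parameter $C={}^C_IR$, and static features $p_f$. The angular velocity $\omega$ and the specific force $f$ are defined by

$$\dot R=R[\omega]_\times,\qquad f=R^T(\ddot p-g).$$

A feature has camera coordinates $CR^T(p_f-p)+{}^Cp_I$. *Pure translation* means that $R$ is constant. The angle of a rotation $S$ is $\angle S\in[0,\pi]$. We make three assumptions.

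**(A1)** The estimator has no prior knowledge of the configuration. As in the experiments of [1], the lever arm ${}^Cp_I$ and the time offset are known.

**(A2)** The IMU measures $\omega+b_g$ and $f+b_a$, with arbitrary errors of norm at most $\varepsilon_g>0$ and $\varepsilon_a>0$. In global-pose aided VIO, $p$ is also measured to within a distance $\varepsilon_p>0$, and $R$ to within an angle $\varepsilon_R\ge0$.

**(A3)** Vision is ideal and metric: the images determine the camera poses up to one rigid motion of the world. An example is a noise-free stereo rig in a sufficiently rich scene.

Two configurations are *confusable* if they can produce the same measurements. In the spirit of set-membership estimation [16], the *ambiguity* $\Delta$ of a configuration is the supremum of $\angle(C'^TC)$ over the configurations confusable with it. It is the worst calibration error of an explanation that fits all the data. A motion *calibrates to within $\theta$* if $\Delta\le\theta$.

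Given rotations $Q,S$ and a vector $c$, define a *twin* of a configuration by

$$R'=QRS^T,\quad p'=Qp+c,\quad C'=CS^T,\quad p_f'=Qp_f+c,\tag{1}$$

with arbitrary biases. The camera coordinates of all features are unchanged, and $\angle(C'^TC)=\angle S$. Differentiation gives

$$\omega'=S\omega,\qquad f'=Sf+SR^T(g-Q^Tg).\tag{2}$$

Conversely, the camera pose is $(RC^T,\ p-RC^T\,{}^Cp_I)$. Under (A3), any configuration with the same images therefore has $R',p',C'$ of the form (1), with $S=C'^TC$. In the bounded-error results, only this converse uses (A3).

For a continuous curve $\gamma$ in $\mathbb R^3$, let $L(\gamma)$ be its length. Its *extent* along a unit vector $n$ is $\max n\cdot\gamma-\min n\cdot\gamma$. Its *thickness* $H(\gamma)$ is its least extent, so $H=0$ exactly for planar curves. The *width* of a planar curve is its least extent along directions in its plane. For a unit vector $u$, put

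$$W_u(\gamma)=2\min_c\max_t\|u\times(\gamma(t)-c)\|,\qquad W(\gamma)=\min_uW_u(\gamma).$$

Thus $W(\gamma)$ is the diameter of the thinnest circular cylinder containing $\gamma$.

Finally, set $\Lambda(D,0)=D$ and, for $w>0$,

$$\Lambda(D,w)=w\,\lambda(D/w),\qquad
\lambda(x)=\begin{cases}
\pi+x-4\arctan\frac x2, & 0\le x\le1,\\[2pt]
\pi+x-4\arctan\frac x2+2\sqrt{x^2-1}-2\arccos\frac1x, & 1\le x\le\frac2{\sqrt3},\\[2pt]
\sqrt{x^2+4}, & x\ge\frac2{\sqrt3}.
\end{cases}\tag{3}$$

## III. Shortest Curves That Fit in No Thin Cylinder

We first need the planar problem of [11]–[14] with a prescribed distance between the endpoints. We include a proof of this form.

**Lemma 1.** *A planar curve of width $w$ with endpoints at distance $D$ has length at least $\Lambda(D,w)$. For all $D\ge0$ and $w>0$, equality is attained by a curve $\gamma_{D,w}$ made of finitely many segments and circular arcs.*

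*Proof.* The case $w=0$ is trivial, so scale to $w=1$. Let $Z_0$ be the convex hull of the unit disc and the points $(\pm D,0)$ and $(\pm D/2,\pm1)$. Put $m=\max(1,D)$. The boundary of $Z_0$ consists of two horizontal edges of length $D$ and four mirror copies of an arc $q$ from $(m,0)$ to $(D/2,1)$.

If $D\ge2/\sqrt3$, then $q$ is one segment. Otherwise it consists of a tangent segment of length $\sqrt{m^2-1}$, a unit circular arc of angle $\frac\pi2-2\arctan\frac D2-\arccos\frac1m$, and a tangent segment of length $D/2$. In both cases

$$2L(q)=\lambda(D),\qquad \operatorname{perimeter}(Z_0)=2\lambda(D)+2D.\tag{4}$$

*Lower bound.* Let $\gamma$ have finite length, width one and chord $b=(D,0)$. Close it with the chord to obtain $\Gamma$, and define

$$h(n)=\tfrac12\oint|n\cdot d\Gamma|=\tfrac12\int|n\cdot d\gamma|+\tfrac12|n\cdot b|.$$

Both terms on the right are even and sublinear. Hence $h$ is the support function of a set $Z=Y+[-b/2,b/2]$, where $Y=-Y$ is compact and convex.

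Since $\Gamma$ is closed, $h(n)$ is at least the extent of $\gamma$ along each unit vector $n$. So $h(n)\ge\max(1,|n\cdot b|)$, and $Z$ contains the unit disc and $\pm b$. Taking $n=(0,1)$ shows that $Y$ contains a point of height at least one.

Replace $Y$ and $Z$ by their Minkowski averages $Y^s,Z^s$ with their mirror images in the vertical axis. Then $Y^s$ contains $(0,\pm1)$. The set $Z^s=Y^s+[-b/2,b/2]$ still contains the disc and $\pm b$, so $Z^s\supseteq Z_0$. By Cauchy's perimeter formula,

$$\operatorname{perimeter}(Z_0)\le\operatorname{perimeter}(Z^s)=\int_{S^1}h=2L(\gamma)+2D.$$

With (4), this gives $L(\gamma)\ge\lambda(D)$.

*Construction.* Traverse the boundary of $Z_0$ counterclockwise from $(D/2,-1)$, omitting the horizontal edges. Put $\kappa=m/(2m-D)\in[\frac12,1]$. Scale the four arcs by $1-\kappa,\ \kappa,\ \kappa,\ 1-\kappa$ and join them end to end. The resulting curve has length $2L(q)=\lambda(D)$ and displacement

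$$\big((2m-D)(1-2\kappa),\,0\big)=(-D,0).$$

Close it with its chord. The tangent turns monotonically through one revolution, so the closed curve $\Gamma$ is convex, and its extent along $n$ equals $\frac12\oint|n\cdot d\Gamma|$.

Opposite arcs have weights summing to one, and the chord replaces one of the two horizontal edges. The extent of $\Gamma$ is therefore half that of $Z_0$. It is at least one in every direction and equals one vertically. ∎

For $D=0$, the curve $\gamma_{D,w}$ is a circle of diameter $w$. For $D\ge2w/\sqrt3$, it consists of two equal legs whose apex is at distance $w$ from the chord.

**Lemma 2.** *The function $\Lambda$ has the following properties.*

*(a) It is nondecreasing in $w$.*

*(b) $\Lambda\big(\sqrt{D_1^2+D_2^2},\sqrt{w_1^2+w_2^2}\big)^2\le\Lambda(D_1,w_1)^2+\Lambda(D_2,w_2)^2$.*

*(c) If $0\le\delta\le h$, then $\Lambda(\delta,h)^2+3h^2\le(4h-\delta)^2$.*

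*Proof.* On the three intervals of (3), the derivative $\lambda'$ equals

$$1-\frac8{x^2+4},\qquad 1-\frac8{x^2+4}+2\sqrt{1-x^{-2}},\qquad\frac x{\sqrt{x^2+4}}.$$

These expressions match at $x=1$ and $x=2/\sqrt3$. So $\lambda'$ is continuous and increasing, with values in $[-1,1)$.

(a) By Lemma 1, $\lambda(x)$ is the length of a curve with chord $x$, so $\lambda(x)\ge x$. Hence $\partial\Lambda/\partial w=\lambda-x\lambda'\ge0$.

(b) We show that $\lambda\lambda'/x$ is nondecreasing. On $(0,1]$, the functions $\lambda$, $-\lambda'$ and $1/x$ are positive and decreasing, which proves the claim there. On $(1,2/\sqrt3)$,

$$x\lambda''\ge\frac2{x\sqrt{x^2-1}}\ge3>\lambda',$$

and therefore

$$x^2\,(\lambda\lambda'/x)'=x\lambda'^2+\lambda\,(x\lambda''-\lambda')>0.$$

On the last interval, $\lambda\lambda'/x=1$.

Now $\lambda\lambda'/x$ is the derivative of $F(X)=\lambda(\sqrt X)^2$ at $X=x^2$, so $F$ is convex. Its perspective

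$$YF(X/Y)=\Lambda(\sqrt X,\sqrt Y)^2$$

is convex, homogeneous of degree one, and continuous up to $Y=0$. It is therefore subadditive, which is (b).

(c) The case $h=0$ is trivial, so take $h=1$. On $[0,1]$ we have $-1\le\lambda'<0$, so both $4-\delta-\lambda(\delta)$ and $4-\delta+\lambda(\delta)$ are nonincreasing. Since $\lambda(1)<2.29$, both are positive, and their product is at least $9-\lambda(1)^2>3$. ∎

To pass from the plane to space, we use the following known result.

**Wienholtz's theorem** [15, Theorem 3.1]. *Every continuous closed curve in $\mathbb R^3$ lies between two parallel planes, possibly equal, that it touches alternately at four cyclically ordered parameter values.*

**Theorem 1.** *Every rectifiable curve $\gamma$ in $\mathbb R^3$ with endpoints at distance $D$ satisfies*

$$L(\gamma)^2\ \ge\ \Lambda\big(D,W(\gamma)\big)^2+3H(\gamma)^2.\tag{5}$$

*Among such curves with $W(\gamma)\ge w>0$, the minimum length is $\Lambda(D,w)$. It is attained by $\gamma_{D,w}$, and every minimizer is planar.*

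*Proof.* Close $\gamma$ with its chord and apply Wienholtz's theorem. Let $h\ge H(\gamma)$ be the distance between the two planes. Let $\gamma_1$ be the projection of $\gamma$ onto their normal, and $\gamma_2$ its projection onto one of the planes.

The endpoints of $\gamma_1$ are at some distance $\delta\le h$, and those of $\gamma_2$ are at distance $D_2=\sqrt{D^2-\delta^2}$. The closed curve crosses the slab at least four times, and the chord contributes $\delta$ to its normal travel. Hence

$$L(\gamma_1)\ge4h-\delta.$$

Let $w_2$ be the width of $\gamma_2$. Then $\gamma$ lies in an infinite prism whose cross section is an $h\times w_2$ rectangle. The cylinder circumscribed about this prism gives

$$W(\gamma)\le\sqrt{h^2+w_2^2}.$$

Parametrize $\gamma$ by arclength. The triangle inequality for the integral of $(\|\dot\gamma_1\|,\|\dot\gamma_2\|)$ gives $L(\gamma)^2\ge L(\gamma_1)^2+L(\gamma_2)^2$. Applying Lemma 1 and then parts (c), (b), (a) of Lemma 2,

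$$\begin{aligned}
L(\gamma)^2&\ge(4h-\delta)^2+\Lambda(D_2,w_2)^2\\
&\ge3h^2+\Lambda(\delta,h)^2+\Lambda(D_2,w_2)^2\\
&\ge3h^2+\Lambda\Big(D,\sqrt{h^2+w_2^2}\Big)^2\\
&\ge3H(\gamma)^2+\Lambda\big(D,W(\gamma)\big)^2.
\end{aligned}$$

This proves (5).

For a planar curve, $W$ equals the width. Indeed, every axis $u$ is perpendicular to some direction in the plane, and the extent along that direction is at most $W_u$. Conversely, a strip lies in a cylinder whose diameter is the width of the strip. Thus $W(\gamma_{D,w})=w$, and the minimum is attained. By (5) and Lemma 2(a), every minimizer has $H=0$. ∎

**Remark.** The minimum of $\lambda$ is $\lambda_*\approx2.2783$, at $x\approx1.0436$, and the corresponding curve is Zalgaller's. A path leaves an open cylinder of diameter $w$ from every initial position and orientation exactly when $W\ge w$. So Zalgaller's planar curve is also a shortest escape path from the solid cylinder.

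## IV. Cheapest Calibration for Pure VIO

Cylinders enter the calibration problem through the following identity.

**Lemma 3.** *If $S$ is a rotation by $\alpha\in[0,\pi]$ about $u$, then*

$$\min_c\max_t\|(S-I)\gamma(t)+c\|=\sin\tfrac\alpha2\;W_u(\gamma).$$

*Proof.* The case $\alpha=0$ is trivial. Otherwise the range of $S-I$ is $u^\perp$. A component of $c$ along $u$ only increases the norm, so we may write $c=-(S-I)c_0$. The claim follows from $\|(S-I)v\|=2\sin\frac\alpha2\,\|u\times v\|$. ∎

Two signals measured with error at most $\varepsilon$ can give the same record exactly when they differ by at most $2\varepsilon$ at all times. Their midpoint is then such a record.

**Lemma 4.** *Assume (A1)–(A3). If a pure VIO system undergoes pure translation, then*

$$\Delta=2\arcsin\min\Big(1,\ \frac{2\varepsilon_a}{W(\ddot p)}\Big),$$

*with $\Delta=\pi$ when $W(\ddot p)=0$.*

*Proof.* Consider a twin in which $S$ has angle $\alpha$ and axis $u$. By (2), $\omega'=\omega=0$, and $f'-f$ equals $(S-I)f$ plus a constant. The accelerometer bias of the twin can change this constant at will. By Lemma 3, the twin is confusable for some choice of biases exactly when

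$$\sin\tfrac\alpha2\,W_u(f)\le2\varepsilon_a.$$

The curves $f$ and $\ddot p$ are congruent. Maximizing $\alpha$ over $u$ gives the formula. ∎

We now allow arbitrary rotation and translation. We measure the excitation by the total variation of the two IMU signals, each in units of its error bound:

$$E=\frac{L(\omega)}{\varepsilon_g}+\frac{L(f)}{\varepsilon_a}.$$

For a smooth pure translation, $\varepsilon_aE$ is the integral of the norm of the jerk.

**Theorem 2.** *Assume (A1)–(A3), and let $0<\theta<\pi$ and $w=2/\sin\frac\theta2$. Consider all 6DoF motions of a pure VIO system that calibrate to within $\theta$ and satisfy*

$$\omega(T)=\omega(0),\qquad\|f(T)-f(0)\|=\varepsilon_aD.$$

*The minimum of $E$ is $\Lambda(D,w)$. It is attained by a pure translation whose acceleration traces $\varepsilon_a\gamma_{D,w}$. Without endpoint conditions, the minimum is $\lambda_*w$.*

*Proof.* Let $\xi$ be the curve that first traces $\omega/\varepsilon_g$ and then continues along a translate of $f/\varepsilon_a$. Its length is $E$. The first piece is closed, so the endpoints of $\xi$ are at distance $D$.

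Suppose that $W_u(\xi)<w$ for some $u$. Then there is an angle $\alpha\in(\theta,\pi)$ with $\sin\frac\alpha2\,W_u(\xi)\le2$. A cylinder containing $\xi$ contains both pieces, so

$$\sin\tfrac\alpha2\,W_u(\omega)\le2\varepsilon_g,\qquad\sin\tfrac\alpha2\,W_u(f)\le2\varepsilon_a.$$

Take the twin with $Q=I$, $c=0$, and $S$ the rotation by $\alpha$ about $u$. By (2), $\omega'=S\omega$ and $f'=Sf$. Lemma 3 supplies biases that make this twin confusable. Hence $\Delta\ge\alpha>\theta$, a contradiction.

Therefore $W(\xi)\ge w$, and Theorem 1 gives $E\ge\Lambda(D,w)$. Without endpoint conditions, the same argument gives $E\ge\lambda_*w$.

The stated pure translation has $E=\Lambda(D,w)$ and $W(\ddot p)=\varepsilon_aw$, so $\Delta=\theta$ by Lemma 4. Choosing the best $D$ attains $\lambda_*w$. ∎

**Remark.** For $D=0$ the minimum is $2\pi/\sin\frac\theta2$, and the acceleration runs once around a circle. The final velocity is not prescribed here. For this cost, no combination of rotation and translation improves on a planar acceleration curve.

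A planar optimum also appears with Gaussian noise, which is the error model of [1]. Replace the accelerometer bound in (A2) by white Gaussian noise of intensity $\sigma^2I_3$. Consider pure translations that leave a cruise and rejoin it on schedule:

$$p(t)=p_0+v_0t+y(t),\qquad y=\dot y=\ddot y=0\ \text{ at }t=0\text{ and }t=T.\tag{6}$$

Let $J_{\min}$ be the smallest eigenvalue of the Fisher information on $C$, after the other unknowns are eliminated. Let $z_1\approx4.4934$ and $z_2\approx5.7635$ be the first positive zeros of the spherical Bessel functions $j_1$ and $j_2$. With $\tau=2t/T-1$, let $\psi_1,\psi_2$ be the functions

$$\cos(z_1\tau)-\cos z_1,\qquad\sin(z_2\tau)-\tau\sin z_2,$$

each scaled to unit norm in $L^2(0,T)$.

**Theorem 3.** *For pure VIO with (A1), (A3) and this noise model, every maneuver (6) with square-integrable jerk satisfies*

$$\int_0^T\|y^{(3)}\|^2\,dt\ \ge\ \frac{4(z_1^2+z_2^2)}{T^2}\,\sigma^2J_{\min}.$$

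*Equality holds exactly when $\ddot y$ is a constant multiple of $\psi_1e_1+\psi_2e_2$ for two orthonormal vectors $e_1,e_2$.*

The proof is given in Sec. VIII of the supplementary material.

## V. Cheapest Calibration for Global-pose aided VIO

With global pose measurements, the path itself carries information. Fix a target $\theta$ with $2\varepsilon_R<\theta<\pi$, and put

$$w_p=\frac{2\varepsilon_p}{\sin(\theta/2-\varepsilon_R)},\qquad w_a=\frac{2\varepsilon_a}{\sin(\theta/2)}.$$

Call a motion *slow* if $\max\|\ddot p\|<w_a/2$. For $\varepsilon_a=0.01\ \mathrm{m/s^2}$ and $\theta=2^\circ$, this allows accelerations up to $0.57\ \mathrm{m/s^2}$. Some restriction is needed if length is the cost, since by Lemma 4 a violent shake of negligible length also calibrates.

**Lemma 5.** *Assume (A1)–(A3), and let a global-pose aided VIO system undergo pure translation.*

*(a) If $W(p)\ge w_p$, then $\Delta\le\theta$.*

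*(b) If $W_v(p)<w_p$ and $W_v(\ddot p)<w_a$ for some unit vector $v$, then $\Delta>\theta$.*

*In particular, a slow pure translation calibrates to within $\theta$ if and only if $W(p)\ge w_p$.*

*Proof.* (a) Take a confusable twin, and let $\beta=\angle Q$. The positions differ by at most $2\varepsilon_p$, so Lemma 3 gives $\sin\frac\beta2\,W(p)\le2\varepsilon_p$. Hence $\beta\le\theta-2\varepsilon_R$. The attitudes differ by at most $2\varepsilon_R$, which means

$$\angle\big((R^TQR)\,S^T\big)\le2\varepsilon_R.$$

The triangle inequality on $SO(3)$ gives $\angle S\le\beta+2\varepsilon_R\le\theta$.

(b) Choose $\alpha\in(\theta,\pi)$ so close to $\theta$ that

$$\sin\big(\tfrac\alpha2-\varepsilon_R\big)W_v(p)\le2\varepsilon_p,\qquad\sin\tfrac\alpha2\,W_v(\ddot p)\le2\varepsilon_a.$$

Let $Q$ rotate by $\alpha-2\varepsilon_R$ about $v$, and let $S$ rotate by $\alpha$ about $u=R^Tv$. Then $\angle(R^TR')=2\varepsilon_R$, so the midpoint attitude is a valid measurement of both.

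Since $W_u(f)=W_v(\ddot p)$, Lemma 3 supplies a vector $c$ and an accelerometer bias for which the position and accelerometer records can also coincide. Both angular velocities vanish. The twin is confusable, so $\Delta\ge\alpha>\theta$.

Finally, a slow motion has $W_v(\ddot p)\le2\max\|\ddot p\|<w_a$ for every $v$. ∎

**Theorem 4.** *Assume (A1)–(A3). Consider pure translations of a global-pose aided VIO system, of any duration, that join two points at distance $D$ and calibrate to within $\theta$.*

*(a) Among the slow ones, the minimum path length is $\Lambda(D,w_p)$, attained along $\gamma_{D,w_p}$. Every slow one satisfies*

$$L(p)^2\ge\Lambda(D,w_p)^2+3H(p)^2.$$

*(b) Every one with $\ddot p(0)=\ddot p(T)$, slow or not, satisfies*

$$L(p)+\frac{w_p}{w_a}L(\ddot p)\ge\Lambda(D,w_p).$$

*Proof.* (a) The inequality follows from Lemma 5 and Theorem 1. The curve $\gamma_{D,w_p}$ has finitely many smooth pieces. Traverse each piece with zero velocity and acceleration at its ends, and stretch time until the motion is slow. By Lemma 5(a), this motion calibrates to within $\theta$.

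(b) Append to $p$ a translate of the closed curve $(w_p/w_a)\ddot p$. If the joined curve had $W_v<w_p$ for some $v$, Lemma 5(b) would give $\Delta>\theta$. So it has $W\ge w_p$, and Theorem 1 applies. ∎

**Remark.** The lower bounds in Theorems 2 and 4 use only twins with identical noise-free images. They hold for noisy and monocular cameras and for any scene.

For an ideal monocular camera, the constructions need only a small margin. A twin may now also rescale the camera path by some $s>0$. Under pure translation, $p'-sQp$ and $f'-sSf$ are then constant. Projection onto $u^\perp$ replaces Lemma 3 by

$$\max_t\|(sS-I)\gamma+c\|\ge\tfrac12|se^{i\alpha}-1|\,W_u(\gamma)\ge\tfrac12\sin\big(\min(\alpha,\tfrac\pi2)\big)\,W_u(\gamma).$$

For $\theta<\pi/2$, the sufficiency arguments therefore go through after $w$ and $w_p$ are divided by $\cos\frac\theta2$. At $\theta=2^\circ$, this increase is below $0.02\%$.

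## VI. Results

### A. Comments on results in [1]

Under pure translation along a line of direction $v$, we have $W_v(p)=W_v(\ddot p)=0$. In (1), let $Q$ and $c$ describe a rotation about that line, and take $S=R^TQR$. This twin leaves every measurement unchanged. It is the finite rotation generated by the null vector $N_1$ of [1].

Lemmas 4 and 5 extend this observation to paths that are not straight, with the cylinder diameter measuring the distance from degeneracy. Neither lemma involves $C$. Within our model, the three camera mountings tested in [1] therefore require the same maneuver.

### B. Numerical Study

The numbers below are evaluations of our formulas, not filter experiments. Table II compares calibration patterns with free endpoints. For slow pure translation, their lengths at equal accuracy are proportional to $L/W$.

**TABLE II.** Length of calibration patterns at equal accuracy.

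| Pattern | $L/W$ | Excess over optimum |
|---|---|---|
| Zalgaller's curve | 2.278 | 0 |
| Two sides of an equilateral triangle | 2.309 | 1.4% |
| Two equal perpendicular legs | 2.828 | 24% |
| Circle | 3.142 | 38% |
| Three equal legs along $x$, $y$, $z$ | at least 3.286 | at least 44% |

For the last row, project three unit legs along $(1,2,1)$. The four vertices map to the corners of a rectangle with diagonal $\sqrt{5/6}$, which bounds $W$ from above.

Table III treats a trip of $D=30$ m, the distance covered in 60 s by Trajectory-2 of [1], with $\varepsilon_R=0$. In every row $D\ge2w_p/\sqrt3$. Two straight legs with a sideways offset $w_p$ are then optimal, and the extra length is at most $2w_p^2/D$.

**TABLE III.** Shortest slow calibrating translation for a 30 m trip.

| $\varepsilon_p$ (m) | $\theta$ | Offset $w_p$ (m) | Length (m) |
|---|---|---|---|
| 0.02 | $2^\circ$ | 2.29 | 30.35 |
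| 0.02 | $1^\circ$ | 4.58 | 31.37 |
| 0.10 | $2^\circ$ | 11.46 | 37.75 |
| 0.10 | $1^\circ$ | 22.92 | 54.78 |

## VII. Conclusion

We have determined the cost of removing the straight line degeneracy of [1] under bounded sensor errors and ideal metric vision. One function $\Lambda$ gives both the shortest slow translation for global-pose aided VIO and the least IMU excitation for pure VIO. For a slowly translating platform with global pose measurements, two rules follow.

- Judge a planned path by the diameter of its thinnest enclosing cylinder, which must be at least $w_p$.
- If the goal is at least $2w_p/\sqrt3$ away, insert one waypoint at a sideways distance $w_p$ from the midpoint. No shorter path guarantees the same accuracy.

Our lower bounds for bounded errors remain valid with image noise, but we have not shown that they are then attained. Theorem 4 also excludes vehicles that must turn in order to move sideways. What is the shortest calibrating path for a car with a bounded steering angle?

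# Supplementary Material

## VIII. Proof of Theorem 3

*Information matrix.* Put $a=R^T\ddot y$. By (A3), the camera determines $Ca$. Since $\omega=0$, the gyroscope carries no information on $C$. The mean of the accelerometer record is $C^T(Ca)$ plus an unknown constant, and a small rotation $\phi$ of $C^T$ changes it by $\phi\times a$.

By (6), $\int a\,dt=0$, so this change is orthogonal in $L^2$ to all constants. The Fisher information is therefore

$$J=\sigma^{-2}\big((\operatorname{tr}\Sigma)I_3-\Sigma\big),\qquad\Sigma=\int_0^Taa^T\,dt.$$

In the principal axes of $\Sigma$, the components $a_1,a_2,a_3$ are orthogonal in $L^2$, with squared norms $s_1\ge s_2\ge s_3$. Thus $\sigma^2J_{\min}=s_2+s_3$.

*Scalar eigenvalues.* In the variable $\tau$, the conditions (6) say exactly that each $a_i$ belongs to

$$V=\Big\{\psi\in H_0^1(-1,1):\ \int\psi\,d\tau=\int\tau\psi\,d\tau=0\Big\}.$$

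The space $V$ embeds compactly in $L^2$. So the Rayleigh quotient $\int\psi'^2/\int\psi^2$ on $V$ has discrete eigenvalues $0<\mu_1\le\mu_2\le\cdots$.

For an eigenfunction with eigenvalue $k^2$, the function $\psi''+k^2\psi$ is affine. Since $V$ is invariant under $\tau\mapsto-\tau$, we may treat the two parities separately.

- An even eigenfunction is a multiple of $\cos k\tau-\cos k$. The condition $\int\psi=0$ reads $\sin k=k\cos k$, that is, $j_1(k)=0$.
- An odd eigenfunction is a multiple of $\sin k\tau-\tau\sin k$. The condition $\int\tau\psi=0$ reads $(3-k^2)\sin k=3k\cos k$, that is, $j_2(k)=0$.

To three decimals, the first positive zeros of $j_1$ are $4.493$ and $7.725$, and those of $j_2$ are $5.763$ and $9.095$ [18]. Hence

$$\mu_1=z_1^2,\qquad\mu_2=z_2^2,\qquad\mu_1+\mu_2<54<59<\mu_3.\tag{7}$$

*Optimization.* Let $\rho_i$ be the Rayleigh quotient of each nonzero component $a_i$. Ky Fan's principle [17] states that the quotients of $k$ orthogonal functions sum to at least $\mu_1+\dots+\mu_k$. If $\mu_k<\mu_{k+1}$, equality holds exactly when the functions have the same span as the first $k$ eigenfunctions.

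Since $s_1\ge s_2\ge s_3\ge0$, summation by parts gives

$$\begin{aligned}
\frac{T^2}4\int_0^T\|y^{(3)}\|^2dt&=\sum_is_i\rho_i\ \ge\ \sum_is_i\mu_i\\
&=(\mu_1+\mu_2)(s_2+s_3)+\mu_1(s_1-s_2)+(\mu_3-\mu_1-\mu_2)s_3.
\end{aligned}$$

By (7), the last two terms are nonnegative, which proves the inequality.

For $y\ne0$, equality requires $s_3=0$, $s_1=s_2$ and $\rho_1+\rho_2=\mu_1+\mu_2$. Then $a_1,a_2$ are orthogonal, have equal norms, and have the same span as $\psi_1,\psi_2$. This is the stated form of $\ddot y$. Conversely, that form gives equality at every step. ∎
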